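# A Short Proof of the Limit Theorems for Bandwidth Selectors on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorems of Tsuruta and Sagae on the least squares cross-validation (LSCV) and direct plug-in (DPI) selectors for circular data. The relative errors are asymptotically normal at the rates $n^{-1/10}$ and $n^{-5/14}$. One Fourier identity treats both selectors. For LSCV, one integral inequality replaces the consistency proof and the analysis of the first-order condition. The proof needs fewer assumptions, and it corrects the factor $50$ in the LSCV variance to $32/25$.

## 1 Introduction

A kernel density estimate for circular data depends on a concentration parameter $\kappa$, which has to be chosen from the sample. Two standard choices are the LSCV selector of [Hall et al. (1987)] and the DPI selector of [Di Marzio et al. (2011)]. Their limit distributions are the main result of [Tsuruta and Sagae (2017)], Theorems 4 and 5. We cite that paper as TS.

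The results for the real line are due to [Hall and Marron (1987)], [Scott and Terrell (1987)] and [Sheather and Jones (1991)]. Later circular plug-in rules appear in [Tenreiro (2022)] and [Ameijeiras-Alonso (2024)], and cross-validation on spheres is studied by [Chacón et al. (2026)]. We could not consult this last preprint or the 2020 journal version of TS. All our comments on TS concern the 2017 text.

The LSCV proofs known to us first establish consistency and then expand the equation $\mathrm{CV}'=0$. This requires control of $\mathrm{CV}'$ at a random point. Hall and Marron obtain it from moment bounds of arbitrarily high order and a discretization. TS substitute the selector into a limit theorem stated for nonrandom $\kappa$, a step that needs justification.

Three observations shorten the argument.

1. The mean and the linear part of each statistic form a single Fourier series. It is bounded term by term for all $\kappa$ at once, and is never differentiated.
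2. The remaining part depends continuously on its kernel in $L^2$. Its central limit theorem therefore needs checking only for bounded kernels of compact support.
3. Inequality (4.2) approximates the criterion on the whole search interval using first moments only. Comparing the minimizer with two points then gives its limit law, without a consistency step or a discretization.

Several ingredients are classical. Identity (3.1) is the decomposition of [Hoeffding (1948)] in Fourier form, and Fourier analysis of cross-validation appears in [Chiu (1991)]. Lemma 3 specializes the martingale argument of [Hall (1984)]. The two comparisons in Lemma 4 follow [Pollard (1985)], and bounding a supremum by the integral of a derivative is an old device. The cancellation of the DPI bias is due to Sheather and Jones. The only limit theorem we quote, apart from Slutsky's lemma and the delta method, is the martingale central limit theorem.

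Appendix A compares our statements with those of TS and explains the corrected constant. It is not used in the proofs.

## 2 Properties of kernel density estimation

Let $\Theta_1,\Theta_2,\ldots$ be independent, with a non-uniform density $f$ on the circle $[-\pi,\pi]$. Smoothness of $f$ means smoothness as a periodic function. We write $R(w):=\int w^2$. Integrals and convolutions are over the circle or the line, according to the domain of the function. For even $w$ on the circle, put $\tilde w(l):=\int w(\theta)\cos(l\theta)\,d\theta$. The letter $C$ denotes constants, and $n$ is always taken large enough.

**Definition 1.** (Second-order kernel) Let $L\in C^1[0,\infty)$ satisfy $L(r)=O(r^{-7/2})$, and suppose that $\mu_p(L):=\int_0^\infty L(r)r^{(p-1)/2}dr$ is nonzero for $p=0,2$. The kernel $K_\kappa(\theta)$ is $L(\kappa\{1-\cos\theta\})$ divided by its integral. The estimator is $\hat f_\kappa(\theta):=n^{-1}\sum_iK_\kappa(\theta-\Theta_i)$.

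The corresponding kernel on the line and its constants are
$$k(z):=\frac{L(z^2/2)}{2^{1/2}\mu_0(L)},\qquad \nu(L):=\frac{\mu_2(L)}{\mu_0(L)},\qquad d(L):=R(k).$$
Then $\int k=1$, $\int z^2k=2\nu(L)$ and $|k(z)|\le C(1+|z|)^{-7}$. Put $h:=\kappa^{-1/2}$ and $\chi(\theta):=2\sin(\theta/2)$. For any function $q$ on the line, write
$$q_h(\theta):=h^{-1}q(\chi(\theta)/h),\qquad|\theta|\le\pi .$$
Since $1-\cos\theta=\chi^2/2$, we have $K_\kappa=k_h/\int k_h$.

**Lemma 1.** As $h\to0$, we have $\int k_h=1+O(h^2)$, $\|K_\kappa\|_1=O(1)$ and $R(K_\kappa)=d(L)/h+O(h)$. Uniformly in $l\in\mathbb Z$,
$$e_l:=1-\tilde K_\kappa(l)=\nu(L)h^2l^2+O(h^4l^4),\qquad |e_l|\le C\min(1,h^2l^2).\tag{2.1}$$

*Proof.* Since $|\chi(\theta)|\ge2|\theta|/\pi$, we have $\int|k_h|\theta^p=O(h^p)$ for $p=0,2,4$, and $\int k_h^2\theta^2=O(h)$. Insert $1=\chi'+O(\theta^2)$ or $\theta^2=\chi^2\chi'+O(\theta^4)$, and substitute $z=\chi/h$. This gives
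$$\int k_h=1+O(h^2),\qquad\int k_h^2=\frac{d(L)}h+O(h),\qquad\int\theta^2k_h=2\nu(L)h^2+O(h^4).$$
Now use $1-\cos(l\theta)=l^2\theta^2/2+O(l^4\theta^4)$ and $0\le1-\cos(l\theta)\le\min(2,l^2\theta^2)$. □

The target of both selectors is the minimizer of
$$\mathrm{AMISE}(\kappa):=\nu(L)^2R(f'')h^4+\frac{d(L)}{nh},$$
namely $\kappa_*=\beta(L)R(f'')^{2/5}n^{2/5}$, where $\beta(L):=\{4\nu(L)^2/d(L)\}^{2/5}$. With $h_*:=\kappa_*^{-1/2}\asymp n^{-1/5}$,
$$nh_*\{\mathrm{AMISE}(\kappa_*e^t)-\mathrm{AMISE}(\kappa_*)\}=A(t):=d(L)\left(\tfrac14e^{-2t}+e^{t/2}-\tfrac54\right).\tag{2.2}$$

**Definition 2.** (Rescaling) For $w$ on the circle, let $(\Lambda_hw)(z):=hw(hz)$ if $|z|\le\pi/h$, and $0$ otherwise. Thus $R(\Lambda_hw)=hR(w)$.

**Lemma 2.** Let $p\in\{1,2\}$ and let $q\in L^p(\mathbb R)$ be continuous. Let $\rho$ be either $\rho_1(\theta):=1_{\{|\theta|\le\pi/2\}}$ or $\rho_2(\theta):=\cos^4(\theta/2)$. Then $\Lambda_h(\rho q_h)\to q$ in $L^p$ as $h\to0$.

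*Proof.* The function $\rho(hz)q(\chi(hz)/h)$ converges to $q$ uniformly on each interval $[-M,M]$. Since $\rho^p\le2\chi'$, the substitution $y=\chi(hz)/h$ gives
$$\int_{|z|>M}|\Lambda_h(\rho q_h)|^p\le2\int_{|y|>2M/\pi}|q|^p .$$
The right side does not depend on $h$ and tends to $0$ as $M\to\infty$. □

## 3 Bandwidth selectors

Both selectors are built from sums over pairs. Let $f$ be continuous. For bounded even $w$, define
$$w^\circ(x,y):=w(x-y)-(w*f)(x)-(w*f)(y)+\int(w*f)f,\qquad D(w):=\frac1{n^2}\sum_{i\ne j}w^\circ(\Theta_i,\Theta_j).$$
Let $c_l:=\mathrm E[e^{\mathrm il\Theta_1}]$ and $\hat c_l:=n^{-1}\sum_je^{\mathrm il\Theta_j}$. Expanding $w*f$ in its absolutely convergent Fourier series gives
$$\frac1{n^2}\sum_{i\ne j}w(\Theta_i-\Theta_j)=\frac1{2\pi}\sum_{l\in\mathbb Z}\tilde w(l)\left(|c_l|^2+\xi_l\right)+D(w),\tag{3.1}$$
where
$$\xi_l:=2(1-n^{-1})\,\mathrm{Re}\{\bar c_l(\hat c_l-c_l)\}-n^{-1}|c_l|^2 .$$
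The variables $\xi_l$ do not depend on $w$. Since $\mathrm E|\hat c_l-c_l|^2\le1/n$,
$$\mathrm E|\xi_l|\le3n^{-1/2}|c_l|.\tag{3.2}$$

The map $D$ is linear, and $|D(w)|\le4\|w\|_\infty$. Since $\mathrm E[w^\circ(x,\Theta_1)]=0$ for every $x$, the terms belonging to distinct unordered pairs are orthogonal. Also, $w^\circ(\Theta_1,\Theta_2)$ is an orthogonal projection of $w(\Theta_1-\Theta_2)$, whose second moment is at most $\|f\|_\infty R(w)$. Hence, for every $h>0$,
$$\mathrm E\left[\{nh^{1/2}D(w)\}^2\right]\le2\|f\|_\infty R(\Lambda_hw).\tag{3.3}$$

### 3.1 Least squares cross-validation

Let $\hat f_{-i}$ be the estimator computed without $\Theta_i$. The criterion $R(\hat f_\kappa)-2n^{-1}\sum_i\hat f_{-i}(\Theta_i)$ equals
$$\mathrm{CV}(\kappa)=\frac{R(K_\kappa)}n+\frac1{n^2}\sum_{i\ne j}\gamma(\Theta_i-\Theta_j),\qquad\gamma:=K_\kappa*K_\kappa-2\alpha K_\kappa,$$
with $\alpha=n/(n-1)$. TS also use the version with $\alpha=1$, and our proof covers both.

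Fix $0<a<1<b$. As in Corollary 1 of TS, $\hat\kappa_{\mathrm{CV}}$ is a minimizer of $\mathrm{CV}$ between $a\kappa_*$ and $b\kappa_*$. Any measurable choice will do. We write
$$\kappa=\kappa_*e^t,\qquad h=h_*e^{-t/2},\qquad t\in I:=[\log a,\log b],$$
and denote $\partial/\partial t$ by a dot. Put
$$\phi(z):=k(z)+zk'(z),\qquad m:=k*\phi-\phi .$$

**Proposition 1.** Assume that $f\in C^3$, $L(r)=O(r^{-9/2})$ and $\phi\in L^2(\mathbb R)$. There are random variables $B_n$ not depending on $t$, and nonrandom bounded even functions $\Gamma_t$, continuously differentiable in $t$ for the supremum norm, such that
$$\sup_{t\in I}\left|\mathrm{CV}(\kappa)-B_n-\mathrm{AMISE}(\kappa)-D(\Gamma_t)\right|=o_p(n^{-1})\tag{3.4}$$
and
$$\sup_{t\in I}R(\Lambda_h\dot\Gamma_t-m)\to0.\tag{3.5}$$

*Proof.* Apply (3.1) to $\gamma$, whose coefficients are
$$\tilde\gamma(l)=(1-2\alpha)+2(\alpha-1)e_l+e_l^2 .$$
We have $\sum l^6|c_l|^2<\infty$, so $\sum l^2|c_l|<\infty$ by the Cauchy–Schwarz inequality. The first term of $\tilde\gamma(l)$ contributes a quantity $B_n$ free of $t$. By (2.1) and (3.2), the second contributes $O_p(h_*^2/n)$ uniformly in $t$.

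For the third term, (2.1) gives $e_l^2=\nu(L)^2h^4l^4+O(h^6l^6)$. By Parseval's identity,
$$\frac1{2\pi}\sum_le_l^2|c_l|^2=\nu(L)^2R(f'')h^4+O(h^6).$$
Moreover, with $v_l:=h_*^{1/2}\min(|h_*l|,|h_*l|^{-3})$,
$$\mathrm E\sup_{t\in I}\sum_le_l^2|\xi_l|\le\frac C{n^{1/2}}\sum_l\min(1,h_*^4l^4)|c_l|=\frac{Ch_*^{5/2}}{n^{1/2}}\sum_{l\ne0}|l^3c_l|\,v_l .$$
The vectors $(v_l)$ are bounded in $\ell^2$ and tend to zero coordinatewise, hence weakly. So the last sum tends to zero, while the factor before it is $O(n^{-1})$. Together with Lemma 1 for $R(K_\kappa)$, this proves (3.4) with $\gamma$ in place of $\Gamma_t$.

We next discard the far half of the circle. Put
$$J:=\int\rho_1k_h,\qquad P:=\rho_1k_h/J,\qquad\Gamma_t:=P*P-2\alpha P .$$
For $|\theta|\ge\pi/2$ we have $k_h=O(h^8)$. Thus $J=\int k_h+O(h^8)$ and $\|K_\kappa-P\|_\infty=O(h^7)$. Both kernels are bounded in $L^1$, so
$$|D(\gamma)-D(\Gamma_t)|\le4\|\gamma-\Gamma_t\|_\infty=O(h^7)=o(n^{-1}).$$
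This proves (3.4).

The function $\Gamma_t$ is continuously differentiable in $t$ because $k\in C^1$. Substituting $z=\chi/h$ and differentiating, we get
$$J=\int_{-\sqrt2/h}^{\sqrt2/h}\frac{k(z)\,dz}{(1-h^2z^2/4)^{1/2}},\qquad \dot J=\frac{2k(\sqrt2/h)}h-\frac{h^2}8\int_{-\sqrt2/h}^{\sqrt2/h}\frac{z^2k(z)\,dz}{(1-h^2z^2/4)^{3/2}}=O(h^2).$$
Also $2\dot P=\rho_1\phi_h/J-2(\dot J/J)P$. By Lemma 2, $\Lambda_hP\to k$ in $L^1$ and $L^2$, and $2\Lambda_h\dot P\to\phi$ in $L^2$.

Since $P$ and $\dot P$ vanish outside $[-\pi/2,\pi/2]$, their convolution on the circle agrees with their convolution on the line. Young's inequality now gives
$$\Lambda_h\dot\Gamma_t=(\Lambda_hP)*(2\Lambda_h\dot P)-2\alpha\Lambda_h\dot P\to m\quad\text{in }L^2$$
as $h\to0$ and $\alpha\to1$. As $h\to0$ uniformly on $I$, this is (3.5). □

### 3.2 Direct plug-in rule

Let $S$ be another function as in Definition 1, with circular kernel $T_g$ and kernel $s$ on the line. Put $\psi_4:=R(f'')$ and
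$$\hat\psi_4(g):=\frac1{n^2}\sum_{i,j}T_g^{(4)}(\Theta_i-\Theta_j),\qquad\hat\kappa_{\mathrm{PI}}:=\beta(L)\hat\psi_4(g_*)^{2/5}n^{2/5}.$$
The selector may be defined arbitrarily when $\hat\psi_4(g_*)\le0$. As in the proof of Theorem 5 of TS, the pilot parameter is
$$g_*:=Wn^{2/7},\qquad W:=\{\nu(S)R(f''')/s^{(4)}(0)\}^{2/7}.$$

**Proposition 2.** Assume that $f\in C^5$, $S\in C^4$, $s^{(4)}\in L^2(\mathbb R)$ and $\nu(S)s^{(4)}(0)>0$. Write $T=T_{g_*}$ and $h=g_*^{-1/2}$. Then
$$\hat\psi_4(g_*)-\psi_4=D(T^{(4)})+O_p(h^3),\qquad\Lambda_h(h^4T^{(4)})\to s^{(4)}\ \text{ in }L^2 .$$

*Proof.* Since $s,s^{(4)}\in L^2$, the Fourier transform of $s$ multiplied by $1+\omega^4$ lies in $L^2$. By the Cauchy–Schwarz inequality and Fourier inversion, $s'$, $s''$ and $s'''$ are bounded. As $(\chi')^4=\rho_2$, the chain rule gives, uniformly in $\theta$,
$$\Big(\int s_h\Big)h^4T^{(4)}=\rho_2\cdot(s^{(4)})_h+O(1).$$
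The image of the $O(1)$ term under $\Lambda_h$ has squared norm $O(h)$, so the second claim follows from Lemmas 1 and 2. We also obtain $T^{(4)}(0)=h^{-5}s^{(4)}(0)+O(h^{-4})$.

Separate the terms with $i=j$, and apply (3.1) to $T^{(4)}$, whose coefficients are $l^4\tilde T(l)$. The sums $\sum l^8|c_l|^2$ and $\sum l^4|c_l|$ are finite because $f\in C^5$. Hence (2.1) and (3.2) give
$$\hat\psi_4(g_*)-\psi_4=\frac{s^{(4)}(0)}{nh^5}-\nu(S)R(f''')h^2+D(T^{(4)})+O_p\left(n^{-1}h^{-4}+h^4+n^{-1/2}\right).$$
The first two terms cancel by the choice of $W$. The remainder is $O_p(h^3)$ because $n\asymp h^{-7}$. □

## 4 Theoretical properties of the selectors

The main results are the following.

**Theorem 1.** Under the conditions of Proposition 1,
$$n^{1/10}(\hat\kappa_{\mathrm{CV}}/\kappa_*-1)\xrightarrow{d}N(0,\sigma^2_{\mathrm{CV}}),\qquad\sigma^2_{\mathrm{CV}}:=\frac{32}{25}\,\frac{R(m)R(f)}{d(L)^2\beta(L)^{1/2}R(f'')^{1/5}} .$$

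**Theorem 2.** Under the conditions of Proposition 2,
$$n^{5/14}(\hat\kappa_{\mathrm{PI}}/\kappa_*-1)\xrightarrow{d}N(0,\sigma^2_{\mathrm{PI}}),\qquad\sigma^2_{\mathrm{PI}}:=\frac8{25}\,\frac{W^{9/2}R(s^{(4)})R(f)}{\psi_4^2}.$$

We use the martingale central limit theorem in the following form ([Hall and Heyde (1980)], Corollary 3.1). For each $n$, let $Y_{n1},\dots,Y_{nn}$ be martingale differences for a filtration $(\mathcal F_j)$. If $\sum_j\mathrm E[Y_{nj}^2\mid\mathcal F_{j-1}]$ converges in probability to a constant $\sigma^2$ and $\sum_j\mathrm E[Y_{nj}^4]\to0$, then $\sum_jY_{nj}\xrightarrow{d}N(0,\sigma^2)$.

**Lemma 3.** Let $f$ be continuous, $h\to0$ and $n^2h\to\infty$. If $w_n$ are bounded even functions with $\Lambda_hw_n\to q$ in $L^2$, then
$$nh^{1/2}D(w_n)\xrightarrow{d}N(0,2R(q)R(f)).$$

*Proof.* Let $q_0$ be even, continuous and compactly supported. By (3.3), replacing $w_n$ with $h^{-1}q_0(\theta/h)$ changes the statistic by a variable with second moment at most $2\|f\|_\infty R(q-q_0)+o(1)$. We can make $R(q-q_0)$ arbitrarily small. It therefore suffices to treat $w_n(\theta)=h^{-1}q(\theta/h)$ with $q$ continuous and compactly supported.

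Put $H:=h^{1/2}w_n^\circ$ and $G(x,y):=\mathrm E[H(x,\Theta_1)H(y,\Theta_1)]$. Since $|w_n|*f\le C$, we have $|H|\le Ch^{-1/2}$ and $\sup_x\mathrm E|H(x,\Theta_1)|\le Ch^{1/2}$. Consequently
$$|G|\le C,\qquad\mathrm E|G(\Theta_1,\Theta_2)|\le Ch,\qquad\mathrm E[G(x,\Theta_1)]=0.\tag{4.1}$$
Furthermore,
$$\mathrm E[G(\Theta_1,\Theta_1)]=\iint q(z)^2f(y+hz)f(y)\,dz\,dy+O(h)\to R(q)R(f).$$

The statistic is the sum of the martingale differences $Y_j:=2n^{-1}\sum_{i<j}H(\Theta_i,\Theta_j)$. Their conditional variances add up to
$$\frac4{n^2}\sum_i(n-i)G(\Theta_i,\Theta_i)+\frac8{n^2}\sum_{i<j}(n-j)G(\Theta_i,\Theta_j).$$
The first part has mean tending to $2R(q)R(f)$ and variance $O(n^{-1})$. By (4.1), the second has orthogonal terms and second moment $O(h)$.

Finally, given $\Theta_j$, the terms of $Y_j$ are independent and centered. Thus $\mathrm E[Y_j^4]\le Cn^{-4}(nh^{-1}+n^2)$, and $\sum_j\mathrm E[Y_j^4]\to0$. □

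The next lemma passes from a criterion to its minimizer.

**Lemma 4.** Let $I$ be a compact interval with $0$ in its interior. Let $A\in C^2(I)$ satisfy $A(0)=A'(0)=0$ and $A''>0$. Let $Z_n$ be random $C^1$ functions on $I$ such that

(i) $\mathrm E|\dot Z_n(t)|\le C$ for all $t\in I$;

(ii) $\mathrm E|\dot Z_n(t_n)-\dot Z_n(0)|\to0$ for every nonrandom sequence $t_n\to0$.

Let $0<\varepsilon=\varepsilon_n\to0$, and let $\hat t$ minimize $A+\varepsilon Z_n$ on $I$ up to an error $o_p(\varepsilon^2)$. Then
$$\hat t/\varepsilon=-\dot Z_n(0)/A''(0)+o_p(1).$$

*Proof.* Put $X:=\dot Z_n(0)=O_p(1)$ and
$$\Delta:=\int_{I/\varepsilon}\frac{|\dot Z_n(\varepsilon v)-X|}{1+v^2}\,dv .$$
By (i), (ii) and dominated convergence, $\mathrm E[\Delta]\to0$. Let
$$F(u):=\varepsilon^{-2}A(\varepsilon u)+\varepsilon^{-1}\{Z_n(\varepsilon u)-Z_n(0)\}.$$
Simultaneously for all $u\in I/\varepsilon$,
$$\left|F(u)-\varepsilon^{-2}A(\varepsilon u)-Xu\right|=\left|\int_0^u\{\dot Z_n(\varepsilon v)-X\}\,dv\right|\le(1+u^2)\Delta.\tag{4.2}$$

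The point $\hat u:=\hat t/\varepsilon$ minimizes $F$ up to $o_p(1)$. Compare it first with $0$, where $F$ vanishes. We have $A(t)\ge ct^2$ for some $c>0$, so (4.2) gives $(c-\Delta)\hat u^2-|X\hat u|\le o_p(1)$. Hence $\hat u=O_p(1)$.

Compare it next with $u_0:=-X/A''(0)$, which lies in $I/\varepsilon$ with probability tending to one. At any random point $u=O_p(1)$, Taylor's formula for $A$ and (4.2) give
$$F(u)=\tfrac12A''(0)\{(u-u_0)^2-u_0^2\}+o_p(1).$$
Thus $F(\hat u)\le F(u_0)+o_p(1)$ forces $(\hat u-u_0)^2=o_p(1)$. □

*Proof of Theorem 1.* Take $A$ from (2.2), so that $A''(0)=5d(L)/4$. Set
$$\varepsilon:=h_*^{1/2},\qquad Z_n(t):=nh_*^{1/2}D(\Gamma_t),\qquad\hat t:=\log(\hat\kappa_{\mathrm{CV}}/\kappa_*).$$
Multiplying (3.4) by $nh_*$ shows that $\hat t$ minimizes $A+\varepsilon Z_n$ up to $o_p(\varepsilon^2)$.

We have $\dot Z_n(t)=nh_*^{1/2}D(\dot\Gamma_t)$, so (i) follows from (3.3) and (3.5). If $t_n\to0$, the corresponding ratio $h/h_*$ tends to $1$. By (3.5) and the continuity of dilations in $L^2$, both $\Lambda_{h_*}\dot\Gamma_{t_n}$ and $\Lambda_{h_*}\dot\Gamma_0$ then tend to $m$. Applying (3.3) to the difference gives (ii).

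By Lemma 3, $\dot Z_n(0)\xrightarrow{d}N(0,2R(m)R(f))$. Lemma 4 therefore yields
$$\hat t/\varepsilon\xrightarrow{d}N\left(0,\frac{32R(m)R(f)}{25d(L)^2}\right).$$
The theorem follows because $\varepsilon^2=\beta(L)^{-1/2}R(f'')^{-1/5}n^{-1/5}$ and $\hat\kappa_{\mathrm{CV}}/\kappa_*-1=\hat t+O_p(\varepsilon^2)$. □

*Proof of Theorem 2.* Here $h=g_*^{-1/2}$, so $nh^{9/2}=W^{-9/4}n^{5/14}$ and $n^{5/14}h^3\to0$. Proposition 2 and Lemma 3, with $w_n=h^4T^{(4)}$, give
$$n^{5/14}\{\hat\psi_4(g_*)-\psi_4\}\xrightarrow{d}N\left(0,2W^{9/2}R(s^{(4)})R(f)\right).$$
Since $\hat\kappa_{\mathrm{PI}}/\kappa_*=\{\hat\psi_4(g_*)/\psi_4\}^{2/5}$, the delta method multiplies this variance by $4/(25\psi_4^2)$. □

## 5 Conclusion

Both limit laws follow from the identity (3.1), the bound (3.3) and one central limit theorem. For LSCV, inequality (4.2) completes the argument. Three continuous derivatives of $f$ suffice for LSCV and five for DPI, and no fourth powers of kernel derivatives need be integrable. As in the proofs of TS, the LSCV selector is sought within constant multiples of $\kappa_*$, and the DPI selector uses the pilot $g_*$.

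## Appendix A

We check that Theorems 1 and 2 contain Theorems 4 and 5 of TS, once their misprints and one constant are corrected. The labels (a)–(g) refer to Definition 1 of TS, with $p=2$.

**The density.** TS assume that $f$ is four times differentiable for LSCV and six times for DPI. This gives $f\in C^3$ and $f\in C^5$, respectively. Non-uniformity is needed for $\kappa_*\ne0$.

**The LSCV kernel.** Conditions (a) and (b) give $L\in C^1$ and $L(r)=O(r^{-9/2})$. The functions $\eta$ and $\lambda$ of TS are
$$\eta=2\mu_0^2(L)\,k*k,\qquad\lambda=\mu_0^2(L)\,k*(zk').$$
Hence our $m$ is the function in the proof of their Lemma G.1, and $R(m)=M_{1,0}(L)$. The statement of their Theorem 4 omits the prime in the term $L'(z^2/2)z^2$.

By (f), $\lambda\in L^2$, so $k*\phi\in L^2$. Our condition $\phi\in L^2$ is therefore equivalent to $M_{1,0}(L)<\infty$, that is, to the finiteness of the limiting variance, which TS require.

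**The DPI kernel.** Direct differentiation gives
$$2^{1/2}\mu_0(S)s^{(4)}(z)=3S''(z^2/2)+6z^2S'''(z^2/2)+z^4S^{(4)}(z^2/2).$$
This is their $S_4$, with the sign of the middle term as in their (3.20); the minus sign in (g) is a misprint. So (a) and (g) give $s^{(4)}\in L^2$, and $R(s^{(4)})=G_{1,0}(S_4)$. Our $W$ is their $W(S)$, our sign condition is their requirement $g_*>0$, and $R(f)=\psi_0$. Thus $\sigma^2_{\mathrm{PI}}$ agrees with their value.

The decay $S(r)=O(r^{-7/2})$ follows from (b). It also follows from (a), (c), (d) and (g), the conditions TS single out for DPI. Indeed, these give $s,s^{(4)}\in L^2$, so $|s'|\le M$ for some $M$, as in Proposition 2. Condition (d) gives $\int_z^\infty y^6s(y)\,dy=O(z^{-8})$. On $[z,z+|s(z)|/(2M)]$ the function $s$ keeps its sign and at least half its size. Hence $z^6s(z)^2=O(z^{-8})$, that is, $s(z)=O(z^{-7})$. The kernel $L$ enters Theorem 2 only through $\beta(L)$, which cancels.

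**The LSCV constant.** Theorem 4 of TS has $50$ where Theorem 1 has $32/25$. Their (4.11) has the variance factor $8$ for $(\hat\kappa_{\mathrm{CV}}/\kappa_*)^{-5/2}$, which agrees with Theorem 1. Passing to $\hat\kappa_{\mathrm{CV}}/\kappa_*$ requires dividing by $(5/2)^2$, whereas their (4.12) multiplies by it.

For the von Mises kernel, $m$ has Fourier transform $\omega^2(e^{-\omega^2}-e^{-\omega^2/2})$, so $R(m)>0$. The two variances then differ, and Theorem 1 shows that the statement with $50$ cannot hold.
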